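# Pseudo-marginal MCMC with a fixed number of particles: diffusion resampling for bounded-drift state-space models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-marginal MCMC for a state-space model with $T$ observations ordinarily needs order $T$ particles. We show that diffusion resampling can remove this growth. We consider models with additive Gaussian noise, a bounded Lipschitz drift, and Lipschitz likelihoods bounded away from zero and infinity. The resampling flow is assumed to be solved exactly. The likelihood estimate is then an unbiased and differentiable function of a Gaussian seed.

Once the number $N$ of particles exceeds a constant, the law of the seed tilted by this estimate satisfies Poincaré inequalities with constants independent of $T$. For parameter steps of size $O(T^{-1/2})$ this has two consequences, valid for every prior and every square-integrable function of the parameter. First, the correlated pseudo-marginal method attains the efficiency of exact-likelihood Metropolis–Hastings when $N/\sqrt T\to\infty$, in any state dimension. An example shows that the order $\sqrt T$ cannot be lowered. Second, an exact sampler that also refreshes the seed locally in time comes within a factor $1+O(N^{-1/2})$ of that efficiency, uniformly in $T\ge N$. For any fixed $\epsilon>0$ and large enough $N$, it uses $O(T^{1+\epsilon}\log^4T)$ filter steps per iteration.

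## 1 Introduction

Consider a state-space model (SSM) with parameter $\theta$, $T$ observations, likelihood $L(\theta)$ and posterior density $\pi(\theta)$. A filter with $N$ particles turns a random seed $u\sim\gamma$ into an unbiased estimate $\widehat L(\theta,u)$. Pseudo-marginal methods (Andrieu & Roberts, 2009; Andrieu et al., 2010) sample $\pi$ as the marginal of

$$
\Pi(\mathrm d\theta,\mathrm du)=\pi(\theta)\,\mathrm d\theta\;\pi_\theta(\mathrm du),\qquad \pi_\theta(\mathrm du)=W_\theta(u)\,\gamma(\mathrm du),\qquad W_\theta(u)=\frac{\widehat L(\theta,u)}{L(\theta)}. \tag{1}
$$

These methods are exact for every $N$. However, the variance of $\log W_\theta$ is of order $T/N$ (Bérard et al., 2014), so efficient tuning takes $N\propto T$ (Doucet et al., 2015).

One line of work correlates successive seeds (Deligiannidis et al., 2018; Dahlin et al., 2015). For random-effects models, Deligiannidis et al. (2018) prove limit theorems for the likelihood ratio and argue, partly heuristically, that $N\propto\sqrt T$ is then the right scaling. In an SSM, discrete resampling weakens the correlation. Their experiments with Hilbert sorting point to $N\propto T^{d/(d+1)}$ in state dimension $d$.

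Another line of work makes resampling continuous (Malik & Pitt, 2011; Corenflos et al., 2021). Andersson & Zhao (2025) do so by running a reverse diffusion with the score of the weighted ensemble. Their aim is to differentiate in $\theta$, and their theory bounds the error of one resampling step for strongly log-concave targets.

Their construction has two further properties. All its randomness is Gaussian, and an offspring depends on the parents only through a few smooth averages. A perturbation of the seed is therefore passed on as a perturbation of a distribution, which the filter forgets. We use this to show that $\pi_\theta$ is easy to explore even when $N\ll T$. Our contributions are as follows. They assume Gaussian transition noise, bounded Lipschitz drifts and log-likelihoods (Assumption 1), and exact solution of the resampling flow.

- We prove Poincaré inequalities for $\pi_\theta$ whenever $N$ exceeds a constant. Neither this threshold nor the Poincaré constants depend on $T$ (Theorem 1).
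- We give a non-asymptotic comparison between the correlated pseudo-marginal chain and the exact-likelihood chain (Theorem 2). For steps of size $O(T^{-1/2})$, the loss in efficiency is a factor $O(1+T/N^2)$, and it tends to one when $N/\sqrt T\to\infty$. An example attains the order $T/N^2$ (Proposition 2).
- For the same step size, we construct an exact sampler whose loss is $1+O(N^{-1/2})$ uniformly in $T\ge N$, at a cost nearly linear in $T$ (Theorem 3).

Throughout, inefficiency is measured by one plus the integrated autocorrelation time.

## 2 Diffusion pseudo-marginal sampling

We write $\gamma$ for the standard Gaussian measure in any dimension. The model is

$$
X_1=\xi_1,\qquad X_{t+1}=m_t^\theta(X_t)+\xi_{t+1},\qquad L(\theta)=\mathbb E\prod_{t=1}^Tg_t^\theta(X_t), \tag{2}
$$

where the $\xi_t\sim\gamma$ are independent in $\mathbb R^d$, and $g_t^\theta$ is the likelihood of the $t$-th observation. We set $m_T^\theta=0$. A non-singular noise covariance that does not depend on the state is reduced to (2) by whitening.

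### 2.1 Unbiased diffusion resampling

Multinomial resampling followed by propagation is a draw from a mixture $\nu*\gamma$, where $\nu$ is the weighted ensemble of predicted means. We apply the diffusion to this mixture. For $s\in[0,1]$, let

$$
e_{s,y}(z)=\mathrm e^{s\langle y,z\rangle-s^2|z|^2/2},\qquad v_s^\nu(y)=\frac{\int z\,e_{s,y}(z)\,\nu(\mathrm dz)}{\int e_{s,y}(z)\,\nu(\mathrm dz)}.
$$

Define $\Phi^\nu(y_0)=y_1$, where

$$
\dot y_s=v_s^\nu(y_s). \tag{3}
$$

This is the probability-flow form of diffusion resampling with reference $\gamma$ and target $\nu*\gamma$, at diffusion time $-\log s$. The whole infinite diffusion horizon is covered, so there is no initialisation error. Hence $\Phi^\nu$ pushes $\gamma$ exactly to $\nu*\gamma$.

> **Algorithm 1 (filter).** The inputs are $\theta$ and a seed $u=(u_1,\dots,u_T)$, with $u_t=(u_t^i)_{i\le N}\in\mathbb R^{Nd}$. Set $\nu_1=\delta_0$. For $t=1,\dots,T$, compute
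> $$X_t^i=\Phi^{\nu_t}(u_t^i),\qquad \ell_t=\log\frac1N\sum_ig_t^\theta(X_t^i),\qquad \nu_{t+1}=\frac{\sum_ig_t^\theta(X_t^i)\,\delta_{m_t^\theta(X_t^i)}}{\sum_ig_t^\theta(X_t^i)}.$$
> Return $\log\widehat L=\ell:=\sum_t\ell_t$.

For $u\sim\gamma$, the particles have the law of the bootstrap filter, so $\widehat L$ is unbiased. We call one pass through the loop a *filter step*. It takes $N$ model evaluations and $N$ solutions of (3), whose vector field costs $O(Nd)$.

### 2.2 Correlated moves

Let $q(\theta,\theta')$ be a proposal density, and let $\mathsf M$ be the Metropolis–Hastings kernel that uses $q$ and the exact likelihood. The correlated pseudo-marginal kernel $\mathsf P$ proposes $\theta'\sim q(\theta,\cdot)$ together with

$$
u'=(1-\kappa)\,u+\sqrt{1-(1-\kappa)^2}\;\xi,\qquad\xi\sim\gamma. \tag{4}
$$

It accepts with the Metropolis–Hastings probability in which $\widehat L$ replaces $L$. This kernel is $\Pi$-reversible.

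### 2.3 Local refreshment

Let $u^{(t)}$ be $u$ with $u_t$ replaced by an independent standard Gaussian vector. Evaluating $\ell(u^{(t)})$ requires rerunning the filter from time $t$ to the end. We avoid this with a finite-memory surrogate.

Put $B=\lceil\log^2T\rceil$. Let $\tilde\ell_t$ be the value of $\ell_t$ for a filter that uses the same seed but is restarted from $\delta_0$ at time $\max(1,t-B)$. Write $\tilde\ell=\sum_t\tilde\ell_t$ and $\Xi=\ell-\tilde\ell$.

> **Algorithm 2 (refreshment kernel $\mathsf S$).** The inputs are $\theta$, $u$ and $\epsilon\in(0,1]$.
> 1. Set $w=u$ and draw $J\sim\mathrm{Poisson}(T^{1+\epsilon})$.
> 2. Repeat $J$ times: choose $t$ uniformly, and replace $w$ by $w^{(t)}$ with probability $1\wedge\exp\{\tilde\ell(w^{(t)})-\tilde\ell(w)\}$.
> 3. Return $(\theta,w)$ with probability $1\wedge\exp\{\Xi(w)-\Xi(u)\}$, and $(\theta,u)$ otherwise.

Steps 1–2 are reversible for the measure $\mathrm e^{\tilde\ell}\gamma$. Step 3 therefore makes $\mathsf S$ reversible for $\pi_\theta$, as in the surrogate transition method (Liu, 2001). The composition $\mathsf{SPS}$ is $\Pi$-reversible, so the surrogate introduces no bias.

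Each update in Step 2 changes at most $B+1$ terms of $\tilde\ell$, and takes at most $(B+1)^2$ filter steps. One iteration of $\mathsf{SPS}$ thus takes $O(T^{1+\epsilon}\log^4T)$ filter steps in expectation.

## 3 Convergence analysis

**Assumption 1.** The functions $m_t^\theta(x)$ and $g_t^\theta(x)$ are jointly measurable and continuously differentiable in $x$. There is $K\ge1$ such that, for all $t$, $\theta$ and $\theta'$,

$$
|m_t^\theta|\le K,\qquad K^{-1}\le g_t^\theta\le K,\qquad \|\nabla m_t^\theta\|_{\mathrm F}\le K,\qquad|\nabla g_t^\theta|\le K,
$$

$$
\|m_t^\theta-m_t^{\theta'}\|_{L^8(\gamma)}+\|g_t^\theta-g_t^{\theta'}\|_{L^8(\gamma)}\le K|\theta-\theta'|.
$$

Here $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The drift need not contract, and nothing needs to be log-concave. The data are fixed and the prior is arbitrary.

Unless stated otherwise, $c$, $C$ and $N_0$ are positive constants that depend only on $K$. In particular, they depend on $T$ and $d$ only through $K$. We first control the likelihood ratio.

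**Proposition 1.** *Let Assumption 1 hold and fix $\Lambda\ge8$. There are $N_0$ and $C$, depending only on $(K,\Lambda)$, with the following property. Suppose that $N\ge N_0$, $|\theta-\theta'|\le r$, $\kappa\in[0,1]$ and $T(\kappa+r^2)\le N$. Draw $u\sim\pi_\theta$, draw $u'$ by (4), and put $R=W_{\theta'}(u')/W_\theta(u)$. Then*

$$
\mathbb E[R^\Lambda+R^{-\Lambda}]\le C,\qquad \|R-1\|_4\le C\sqrt{T(\kappa+r^2)/N}.
$$

*Proof.* See Appendix B. ∎

This shows that small moves are accepted. It does not exclude bottlenecks in seed space, where $W_\theta$ can vary by a factor exponential in $T$. The next result excludes them.

**Theorem 1.** *Let Assumption 1 hold and let $N\ge N_0$. For every $\theta$, every bounded $C^1$ function $F$ with bounded gradient, and $p^*\in\{4/3,2\}$,*

$$
\|F-\pi_\theta(F)\|_{L^{p^*}(\pi_\theta)}\le C\,\|\nabla F\|_{L^{p^*}(\pi_\theta)}. \tag{5}
$$

*For every bounded measurable $F$, with $u\sim\pi_\theta$,*

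$$
\operatorname{Var}_{\pi_\theta}(F)\le C\sum_{t=1}^T\mathbb E\bigl[(F(u)-F(u^{(t)}))^2\bigr]. \tag{6}
$$

*Proof.* See Appendix C. ∎

The case $p^*=2$ says that Langevin dynamics on the seed has a spectral gap bounded below uniformly in $T$. The exponent $4/3$ leaves room for Hölder's inequality, which lets us handle Metropolis rejections without logarithmic losses.

Let $f\in L^2(\pi)$ be non-constant, and let $\theta_1,\theta_2,\dots$ be the parameter values of a stationary chain with reversible kernel $\mathsf K$. Define the inefficiency

$$
I(f,\mathsf K)=1+\lim_{n\to\infty}\frac{\operatorname{Var}\bigl(\sum_{j\le n}f(\theta_j)\bigr)}{n\operatorname{Var}_\pi(f)}\in[1,\infty].
$$

We say that $q$ has *steps at most $r$* if $q(\theta,\theta')=0$ whenever $|\theta-\theta'|>r$.

**Theorem 2.** *Let Assumption 1 hold, and let $q$ have steps at most $r$. Suppose that $N\ge N_0$, $\kappa\in(0,1]$ and $T(\kappa+r^2)\le N$. Then, for every non-constant $f\in L^2(\pi)$,*

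$$
I(f,\mathsf M)\le I(f,\mathsf P)\le\Biggl(1+C\sqrt{\frac{T\kappa}{N}}+C\sqrt{\frac{Tr^2}{N\kappa}}\Biggr)^2I(f,\mathsf M).
$$

*Proof.* See Appendix D. ∎

The first error term accounts for rejections caused by moving the seed. The second accounts for the time that the seed takes to relax.

Take $r=a/\sqrt T$, the usual scale of the posterior. For $N\ge\max(N_0,2a^2)$ and $\kappa=\frac12\min(T^{-1/2},N/T)$, the theorem gives

$$
I(f,\mathsf P)\le\Bigl(1+C_a\frac{T^{1/4}}{\sqrt N}+C_a\frac{T}{N^2}\Bigr)I(f,\mathsf M), \tag{7}
$$

where $C_a$ depends only on $(K,a)$. Thus $N\propto\sqrt T$ gives a bounded loss in every state dimension. Section 4 shows that $\mathsf P$ cannot do with fewer particles in general. Local refreshment removes this barrier.

**Theorem 3.** *Let Assumption 1 hold, and fix $a>0$ and $\epsilon\in(0,1]$. There are $N_0$ and $C$, depending only on $(K,a,\epsilon)$, with the following property. Suppose that $N_0\le N\le T$, that $q$ has steps at most $a/\sqrt T$, and that $\kappa=1/T$. Then, for every non-constant $f\in L^2(\pi)$,*

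$$
I(f,\mathsf M)\le I(f,\mathsf{SPS})\le\bigl(1+CN^{-1/2}\bigr)\,I(f,\mathsf M).
$$

*Proof.* See Appendix E. ∎

A prescribed fraction of the exact-likelihood efficiency is therefore reached with a number of particles that does not grow with the length of the data.

**Remark 1.** For proposals with unbounded steps, such as Gaussian ones, both upper bounds hold with $\mathsf M$ replaced by the exact-likelihood chain that rejects steps longer than the stated bound. In the proofs, one discards the longer steps from the Dirichlet form.

## 4 A random-effects example

When $m_t^\theta=0$, the flow is the identity. The kernel $\mathsf P$ is then the algorithm of Deligiannidis et al. (2018) for random-effects models, so (7) also covers their setting under Assumption 1. Take $d=1$, a uniform prior on $[-\frac12,\frac12]$, and

$$
m_t^\theta=0,\qquad g_t^\theta(x)=\mathrm e^{-\theta^2/2}\,(2+\cos x+\theta\sin x). \tag{8}
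$$

Assumption 1 holds with $K=4$, and $\pi(\theta)\propto\mathrm e^{-T\theta^2/2}$.

**Proposition 2.** *In model (8), let $f(\theta)=\theta$. There is a universal $c>0$ such that $I(f,\mathsf P)\ge c\,T/N^2$ for all $T$ and $N$, every $\kappa\in(0,1]$, and every proposal density $q$.*

*Proof.* See Appendix F. ∎

With uniform steps on $[-T^{-1/2},T^{-1/2}]$, the kernel $\mathsf M$ is, after rescaling, a unit-step random-walk Metropolis chain for a truncated standard Gaussian. Its conductance is bounded below by log-concave isoperimetry (Lovász & Simonovits, 1993), so $I(f,\mathsf M)$ is bounded in $T$. Hence the term $T/N^2$ in (7) has the right order.

## 5 Related work

The closest work is Deligiannidis et al. (2018), who proposed the $\sqrt T$ scaling and identified the slow relaxation of the seed as its cause. We are not aware of an earlier upper bound on the autocorrelation time at this scaling. Jacob et al. (2016) and Sen et al. (2018) develop coupled resampling schemes for related purposes. For independent seeds, the first inequality in Theorem 2 is due to Andrieu & Vihola (2015), and Andrieu et al. (2022) obtain comparisons through weak Poincaré inequalities. We borrow the latter device, as well as the factorised acceptance probability of Doucet et al. (2015).

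Separate or blockwise updates of the seed appear in Murray & Graham (2016) and Tran et al. (2016). Alenlöv et al. (2021) apply Hamiltonian dynamics to the seed when the estimator is differentiable. Gunawan et al. (2018) refresh it by conditional SMC.

Under strong mixing, conditional SMC with backward sampling mixes in $O(\log T)$ iterations with fixed $N$ and fixed $\theta$ (Karjalainen et al., 2023). Particle Gibbs, however, updates $\theta$ given a trajectory, and does not approach $\mathsf M$ as $N$ grows. Yıldırım et al. (2018) use annealing to approach $\mathsf M$ at a cost linear in $T$, with an asymptotic analysis for independent latent variables. Theorem 3 gives a non-asymptotic guarantee of this kind for dependent states.

Treating resampling and propagation as a single mixture draw is due to Klaas et al. (2005), and Lai et al. (2022) reparametrise that draw. The map $\Phi^\nu$ is the flow map of Kim & Milman (2012). Mikulincer & Shenfeld (2023) bound its Lipschitz constant for Gaussian mixtures, and Chewi et al. (2025) study its stability by the Grönwall argument that we use in Lemma 1. The proof of Theorem 1 follows the martingale strategy of Lu & Yau (1993).

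## 6 Conclusion

For bounded-drift models satisfying Assumption 1, diffusion resampling gives a pseudo-marginal target whose Poincaré constants in the seed do not grow with the horizon. This yields the $\sqrt T$ particle scaling for correlated moves, and a fixed number of particles when the seed is also refreshed locally.

**Limitations and future work.** Assumption 1 excludes unbounded drifts and likelihoods that approach zero, and our constants grow very quickly with $K$. We have not analysed the discretisation of (3), or the burn-in from a non-stationary start. A direct filter step costs order $N^2$ arithmetic, so for dependent states Theorem 2 alone saves only model evaluations. Theorem 3 also reduces the order of the arithmetic in $T$, because $N$ is fixed. We report no experiments.

## A Stability of the flow and of the exact filter

All mixing measures live on $\mathbb B=\{|z|\le K\}$. For a signed measure $\sigma$, write $\|\sigma\|_{\rm TV}=|\sigma|(1)$. Put $\varphi_{s,y}(z)=(1,z)\,e_{s,y}(z)\in\mathbb R^{1+d}$, and define

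$$
\|\sigma\|_*^8=\int_0^1\!\!\int|\sigma(\varphi_{s,y})|^8\,\gamma(\mathrm dy)\,\mathrm ds+\int|\sigma(\varphi_{1,y})|^8\,\gamma(\mathrm dy).
$$

**Lemma 1.** *Let $\nu$ and $\nu'$ be probability measures on $\mathbb B$.*

*(a) The map $\Phi^\nu$ is $\mathrm e^{K^2}$-Lipschitz and pushes $\gamma$ to $\nu*\gamma$.*

*(b) We have $\|\sigma*\gamma\|_{\rm TV}\le\|\sigma\|_*\le C\|\sigma\|_{\rm TV}$ and $\|\delta_z-\delta_{z'}\|_*\le C|z-z'|$.*

*(c) We have $\|\Phi^\nu-\Phi^{\nu'}\|_{L^4(\gamma)}\le C\|\nu-\nu'\|_*$.*

*(d) For i.i.d. random signed measures $\sigma^i$, we have $\mathbb E\|\frac1N\sum_i(\sigma^i-\mathbb E\sigma^i)\|_*^4\le CN^{-2}\,\mathbb E\|\sigma^1\|_*^4$.*

*Proof.* (a) Let $z\sim\nu$ and $\xi\sim\gamma$ be independent. The law of $sz+\xi$ has density $Z_s(y)=\nu(e_{s,y})$ with respect to $\gamma$, and $v_s^\nu(y)=\mathbb E[z\mid sz+\xi=y]$. This law therefore solves the continuity equation of (3). The matrix $\nabla v_s^\nu$ is $s$ times a covariance matrix on $\mathbb B$, so its norm is at most $K^2$. Both claims follow. Moreover, $y_s\sim Z_s\gamma$ when $y_0\sim\gamma$.

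(b) The measure $\sigma*\gamma$ has density $\sigma(e_{1,y})$ with respect to $\gamma$, which gives the first inequality. For a unit vector $w$, both $|\varphi_{s,y}(z)|$ and $|\partial_w\varphi_{s,y}(z)|$ are at most $C(1+|\langle y,w\rangle|)\,e_{s,y}(z)$. This function has $L^8(\gamma)$ norm at most $C$, which gives the other two inequalities.

(c) Use primes for the quantities attached to $\nu'$. We have

$$
Z_s'(y)\,(v_s-v_s')(y)=\int(z-v_s(y))\,e_{s,y}(z)\,(\nu-\nu')(\mathrm dz).
$$

Jensen's inequality gives $\int(Z_s')^{-6}\,\mathrm d\gamma\le\mathrm e^{21K^2}$. By Cauchy–Schwarz,

$$
\int|v_s-v_s'|^4Z_s'\,\mathrm d\gamma\le C\Bigl(\int|(\nu-\nu')(\varphi_{s,y})|^8\,\gamma(\mathrm dy)\Bigr)^{1/2}.
$$

Grönwall's inequality gives $|y_1-y_1'|\le\mathrm e^{K^2}\int_0^1|v_s-v_s'|(y_s')\,\mathrm ds$. Take $L^4$ norms and use $y_s'\sim Z_s'\gamma$.

(d) Let $\varepsilon_i$ be independent random signs. Apply Khintchine's inequality in Euclidean space at each $(s,y)$, and then Minkowski's inequality. This gives

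$$
\mathbb E_\varepsilon\Bigl\|\sum_i\varepsilon_i\sigma^i\Bigr\|_*^8\le C\Bigl(\sum_i\|\sigma^i\|_*^2\Bigr)^4.
$$

Symmetrisation and Jensen's inequality finish the proof. ∎

We next use the standard Feynman–Kac normalisation (Del Moral, 2004). Suppress $\theta$, and define on $\mathbb B$

$$
Q_t\phi(z)=\mathbb E\bigl[g_t(z+\xi)\,\phi(m_t(z+\xi))\bigr],\qquad h_{T+1}=1,\qquad n_t=Q_th_{t+1}(0),\qquad h_t=Q_th_{t+1}/n_t.
$$

Then $h_t(0)=1$ and $L=\prod_tn_t$. Let $\widetilde Q_t\phi=Q_t(h_{t+1}\phi)/(n_th_t)$, which is a Markov kernel.

**Lemma 2.** *(a) We have $c\le h_t,n_t\le C$, and $h_t$ is $C$-Lipschitz.*

*(b) The Dobrushin coefficient of $\widetilde Q_t$ is at most some $\varrho_0<1$ that depends only on $K$.*

*(c) We have $\|h_t^\theta-h_t^{\theta'}\|_\infty+|n_t^\theta-n_t^{\theta'}|\le C|\theta-\theta'|$.*

*Proof.* (a) For positive $\phi$, put $\omega(\phi)=\sup\phi/\inf\phi$. The density of $\mathrm N(z,I)$ with respect to $\mathrm N(z',I)$ has second moment at most $\mathrm e^{4K^2}$. By Cauchy–Schwarz,

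$$
Q_t\phi(z)^2\le\mathrm e^{4K^2}K^2\,\omega(\phi)\,Q_t\phi(z')^2.
$$

Thus $Q_t$ preserves the condition $\omega\le K^2\mathrm e^{4K^2}$. This bounds $h_t$ and $n_t$. The function $h_t$ is a Gaussian convolution of a bounded function, so it is $C$-Lipschitz.

(b) The measure $\widetilde Q_t(z,\cdot)$ dominates $c$ times the law of $m_t(z+\xi)$. Any two of these laws overlap by at least $c$.

(c) By (a), we may assume that $r:=|\theta-\theta'|\le1$. Assumption 1 and (a) give $|Q_t'h_{t+1}'-Q_th_{t+1}'|\le Cr$. Hence $\psi_t=h_t'/h_t$ equals a constant multiple of $\widetilde Q_t\psi_{t+1}$, up to a factor between $\mathrm e^{-Cr}$ and $\mathrm e^{Cr}$.

The kernel $\widetilde Q_t$ contracts oscillations by $\varrho_0$ and does not decrease infima. Since $\omega(\psi_{t+1})\le C$, we obtain

$$
\omega(\psi_t)-1\le\varrho_0\bigl(\omega(\psi_{t+1})-1\bigr)+Cr.
$$

So $\omega(\psi_t)\le1+Cr$ for all $t$. As $\psi_t(0)=1$, the bound on $h_t$ follows, and then so does the bound on $n_t$. ∎

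In Appendices A–C we now replace $g_t$ by $g_t/n_t$. This leaves $W$, $\Xi$ and the particles unchanged. By Lemma 2, the bounds on $g_t$ in Assumption 1 persist with larger constants. We now have $L=1$ and $Q_th_{t+1}=h_t$.

Lemma 1(b) gives

$$
|\sigma(1)|+|\sigma(h_t)|+\|\sigma Q_t\|_{\rm TV}\le C\|\sigma\|_*.
$$

If $\sigma(h_t)=0$, then Lemma 2(b) gives $\|\sigma Q_t\cdots Q_{t+j-1}\|_*\le C\varrho_0^j\|\sigma\|_*$.

Let $\eta_t=\delta_0Q_1\cdots Q_{t-1}$, so that $\eta_t(h_t)=1$. With $\varrho=(1+\varrho_0)/2$, define the seminorm

$$
[\sigma]_t=\sum_{j=0}^{T+1-t}\varrho^{-j}\,\bigl\|(\sigma-\sigma(h_t)\eta_t)\,Q_t\cdots Q_{t+j-1}\bigr\|_*.
$$

The preceding bounds and a shift of the summation index give

$$
[\sigma Q_t]_{t+1}\le\varrho\,[\sigma]_t,\qquad[\sigma]_t\le C\|\sigma\|_*,\qquad\|\sigma\|_*\le[\sigma]_t+C|\sigma(h_t)|. \tag{9}
$$

## B Proof of Proposition 1

For the filter of Algorithm 1, define

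$$
\mu_t=\frac{\nu_t}{\nu_t(h_t)},\qquad\zeta_t^i=\mu_t(1)\,g_t(X_t^i)\,\delta_{m_t(X_t^i)},\qquad k_t=\frac1N\sum_i\zeta_t^i(h_{t+1}).
$$

Then $k_t\mu_{t+1}=\frac1N\sum_i\zeta_t^i$. Let $\mathcal F_t$ be generated by the seeds up to time $t$. Under $\gamma$ and given $\mathcal F_{t-1}$, the $\zeta_t^i$ are i.i.d. with mean $\mu_tQ_t$. Also $k_t=\mathrm e^{\ell_t}\nu_{t+1}(h_{t+1})/\nu_t(h_t)$. Therefore

$$
W=\prod_{t=1}^Tk_t,\qquad c\le k_t\le C,\qquad\mathbb E_\gamma[k_t\mid\mathcal F_{t-1}]=1. \tag{10}
$$

In other words, under $\pi_\theta$ the conditional density of $u_t$ with respect to $\gamma$ is $k_t$.

Now start two filters at time $t_0$ from arbitrary deterministic probability measures on $\mathbb B$. They use parameters with $|\theta-\theta'|\le r$, and standard Gaussian seeds related by (4). Primes refer to the second filter. Put

$$
\beta^2=\kappa+r^2,\qquad\Delta_t=\mu_t-\mu_t',\qquad x_t=[\Delta_t]_t,
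$$

where the seminorm is that of $\theta$. Since $\Delta_t(h_t)=\mu_t'(h_t'-h_t)$, we have

$$
x_t\le C,\qquad\|\nu_t-\nu_t'\|_*\le C\|\Delta_t\|_*\le C(x_t+r). \tag{11}
$$

**Lemma 3.** *We have $x_{t+1}\le\varrho x_t+Cr+Y_t$ for some $Y_t\ge0$. Conditionally on $\mathcal F_{t-1}$,*

$$
\|Y_t\|_4+\|k_t-k_t'\|_4\le\frac{C(x_t+\beta)}{\sqrt N},\qquad\|k_t-1\|_4+\|k_t'-1\|_4\le\frac C{\sqrt N}.
$$

*Proof.* We first show that $\|\zeta_t^i-\zeta_t'^i\|_*$ has conditional $L^4$ norm at most $C(x_t+\beta)$. By Lemma 1(b) and (11), it suffices to prove this bound for $(g_t,m_t)(X_t^i)-(g_t',m_t')(X_t'^i)$. We change the three inputs in turn.

- *The seed.* The Jacobian of $(g_t,m_t)\circ\Phi^{\nu_t}$ has Frobenius norm at most $C$. Join the two seeds by the arc $u\cos\alpha+\xi\sin\alpha$, whose angle is $\arccos(1-\kappa)\le C\sqrt\kappa$. The velocity along the arc is standard Gaussian and independent of the position. The contribution is at most $C\sqrt\kappa$.
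- *The mixing measure.* Lemma 1(c) and (11) give $C(x_t+r)$.
- *The parameter.* The law of $X_t'^i$ has a density of $L^2(\gamma)$ norm at most $C$. Assumption 1 and Cauchy–Schwarz give $Cr$.

The last estimate also gives $\|\mu_t'(Q_t-Q_t')\|_*\le Cr$.

Each of $k_t-1$, $k_t'-1$ and $k_t-k_t'$ is an average of centred i.i.d. variables. Their bounds follow, using Lemma 2(c) for the last one.

Let $E_t$ be the centred average of the $\zeta_t^i-\zeta_t'^i$. Then

$$
k_t\Delta_{t+1}=\Delta_tQ_t+\mu_t'(Q_t-Q_t')+E_t-(k_t-k_t')\,\mu_{t+1}'.
$$

Divide by $k_t$ and apply (9). The recursion holds with

$$
Y_t=C\bigl(|k_t-1|\,x_t+\|E_t\|_*+|k_t-k_t'|\bigr).
$$

Lemma 1(d) bounds the middle term. ∎

**Lemma 4.** *Fix $\Lambda\ge8$, and let the constants depend on $(K,\Lambda)$. Suppose that $N\ge N_0$ and $T\beta^2\le N$. Tilt the joint law of the seeds by $\prod_{s=t_0}^Tk_s$. Under this law, $R_t=\prod_{s=t_0}^tk_s'/k_s$ is a martingale, and for some $\varrho_2<1$,*

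$$
\mathbb E[R_t^\Lambda+R_t^{-\Lambda}]\le C,\qquad\|x_t\|_4+\sqrt N\,\|R_t-R_{t-1}\|_4\le C\bigl(\varrho_2^{\,t-t_0}x_{t_0}+\beta\bigr).
$$

*Proof.* The martingale property follows from (10). For the rest of the proof, expectations are untilted. For $|\lambda|\le\Lambda$, put

$$
\omega_t=k_t\,(k_t'/k_t)^\lambda,\qquad\Omega_t=\prod_{s=t_0}^{t-1}\omega_s.
$$

We have $\omega_t\le C$, and Taylor's formula gives $\omega_t\le k_t+\lambda(k_t'-k_t)+C(k_t-k_t')^2$. By (10) and Lemma 3,

$$
\mathbb E[\omega_t\mid\mathcal F_{t-1}]\le1+\frac{C_1}N\min(1,x_t^2+\beta^2). \tag{12}
$$

For $p\in\{2,4\}$, convexity gives $(\varrho x+y)^p\le\varrho x^p+Cy^p$ for $x,y\ge0$. Put $\varrho_1=(1+\varrho)/2$. For $N\ge N_0$, Lemma 3 then gives

$$
\mathbb E[\omega_tx_{t+1}^p\mid\mathcal F_{t-1}]\le\varrho\Bigl(1+\frac{C_1}N\Bigr)x_t^p+Cr^p+\frac{C(x_t+\beta)^p}{N^{p/2}}\le\varrho_1x_t^p+C\beta^p. \tag{13}
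$$

Define

$$
A_t=\mathbb E\Bigl[\Omega_t\Bigl(1+\frac{C_1x_t^2}{(1-\varrho_1)N}\Bigr)\Bigr].
$$

Inequalities (12) and (13) with $p=2$ give $A_{t+1}\le(1+C\beta^2/N)A_t$. Since $A_{t_0}\le C$, we obtain $\mathbb E\Omega_t\le C$ for all $t$. The choices $\lambda=\pm\Lambda$ prove the first bound.

Iterating (13) with $p=4$ now gives

$$
\mathbb E[\Omega_tx_t^4]\le\varrho_1^{\,t-t_0}x_{t_0}^4+C\beta^4.
$$

For $\lambda=0$ this bounds the tilted fourth moment of $x_t$. For $\lambda=4$, the tilted fourth moment of $R_t-R_{t-1}$ is

$$
\mathbb E\bigl[\Omega_tk_t\,|k_t'/k_t-1|^4\bigr]\le CN^{-2}\,\mathbb E\bigl[\Omega_t(x_t+\beta)^4\bigr].
$$

Take $\varrho_2=\varrho_1^{1/4}$. ∎

To prove Proposition 1, take $t_0=1$. Then $\mu_1=\mu_1'=\delta_0$, so $x_1=0$, and $R=R_T$. The inequalities of Burkholder and Minkowski give

$$
\|R-1\|_4^2\le C\sum_t\|R_t-R_{t-1}\|_4^2\le CT\beta^2/N.\qquad∎
$$

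## C Proof of Theorem 1

Expectations are under $\pi_\theta$, and $\mathbb E_t$ denotes conditioning on $\mathcal F_t$. Put $F_t=\mathbb E_tF$. By (10), one-step conditional moments under $\pi_\theta$ and under $\gamma$ are comparable.

### C.1 The gradient inequality

Let $p\in\{2,4\}$ be the exponent conjugate to $p^*$. For an adapted sequence $a$, write $\|a\|=\|(\sum_t|a_t|^2)^{1/2}\|_p$. We use the following comparison:

$$
\mathbb E_{t-1}|a_t|^j\le\mathbb E_{t-1}|b_t|^j\ \text{ for } j\in\{2,p\}\text{ and all }t\quad\Longrightarrow\quad\|a\|\le2\|b\|. \tag{14}
$$

This is immediate for $p=2$. For $p=4$, the martingale sums $\sum_t(|a_t|^2-\mathbb E_{t-1}|a_t|^2)$ and $\sum_t(|b_t|^2-\mathbb E_{t-1}|b_t|^2)$ both have second moment at most $\sum_t\mathbb E|b_t|^4\le\|b\|^4$. The triangle inequality then gives $\|a\|^2\le3\|b\|^2$.

**Step 1: integration by parts at one time.** Let $O_\alpha$ be the Ornstein–Uhlenbeck semigroup on $\mathbb R^{Nd}$. For bounded $\phi$ with $\gamma(\phi)=0$, put $\mathcal B\phi=\int_0^\infty\nabla O_\alpha\phi\,\mathrm d\alpha$. Gaussian integration by parts gives $\gamma(\phi G)=\gamma\langle\mathcal B\phi,\nabla G\rangle$. Mehler's formula gives

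$$
|\nabla O_\alpha\phi|\le(\mathrm e^{2\alpha}-1)^{-1/2}(O_\alpha\phi^2)^{1/2}.
$$

Hence $\|\mathcal B\phi\|_{L^j(\gamma)}\le2\|\phi\|_{L^j(\gamma)}$ for every $j\ge2$.

Take a bounded $f$ with $\|f\|_p\le1$, and put $d_t=\mathbb E_tf-\mathbb E_{t-1}f$. Define $V_t=\mathcal B(k_td_t)/k_t$, where $\mathcal B$ acts on $u_t$ with the past held fixed. Then $V$ is adapted and bounded, and

$$
\mathbb E[d_tF_t]=\mathbb E\langle V_t,\nabla_tF_t\rangle,\qquad\mathbb E_{t-1}|V_t|^j\le C\,\mathbb E_{t-1}|d_t|^j\quad(j=2,4).
$$

By (14) and Burkholder's inequality, $\|V\|\le C$.

Each $k_s$ is $C^1$ in the seed, with a gradient of at most polynomial growth. We may therefore differentiate $F_t=\int F\prod_{s>t}k_s\,\gamma(\mathrm du_{>t})$ under the integral. Summing over $t$ gives

$$
\operatorname{Cov}(f,F)=\mathbb E\langle V,\nabla F\rangle+\mathbb E\Bigl[F\sum_s\psi_s\Bigr],\qquad\psi_s=\sum_{t<s}\langle V_t,\nabla_t\log k_s\rangle. \tag{15}
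$$

Differentiating the identity $\int k_s\,\gamma(\mathrm du_s)=1$ shows that $\mathbb E_{s-1}\psi_s=0$.

**Step 2: the remainder is small.** Let $\dot\mu_s$ be the derivative of $\mu_s$ in the direction $(V_1,\dots,V_{s-1})$. It is taken in the completion for $\|\cdot\|_*$, in which $z\mapsto\delta_z$ is $C^1$. Put $\dot x_s=[\dot\mu_s]_s$. This variable is $\mathcal F_{s-1}$-measurable, has all moments, and satisfies $\dot x_1=0$.

Perturbing $u_s$ alone in the direction $V_s$ changes $\mu_{s+1}$ at rate at most

$$
\frac CN\sum_i|V_s^i|\le\frac{C|V_s|}{\sqrt N}.
$$

For the perturbation of the past, apply Lemma 3 with $\beta=0$ to the states generated by $u_{<s}$ and $u_{<s}+\varepsilon V_{<s}$. Divide by $\varepsilon$, let $\varepsilon\to0$, and use Fatou's lemma. Together with the chain rule, this gives adapted $y_s\ge0$ such that

$$
\dot x_{s+1}\le\varrho\,\dot x_s+y_s+\frac{C|V_s|}{\sqrt N},\qquad\mathbb E_{s-1}[y_s^4+\psi_s^4]\le\frac{C\dot x_s^4}{N^2}.
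$$

By (14), $\|y\|+\|\psi\|\le C\|\dot x\|/\sqrt N$. Consequently,

$$
(1-\varrho)\|\dot x\|\le\frac{C\|\dot x\|}{\sqrt N}+\frac C{\sqrt N}.
$$

For $N\ge N_0$ we obtain $\|\dot x\|\le C/\sqrt N$. Burkholder's inequality then gives $\|\sum_s\psi_s\|_p\le C/N$.

Since $\sum_s\psi_s$ is centred, (15) yields

$$
\operatorname{Cov}(f,F)\le C\|\nabla F\|_{p^*}+\frac CN\|F-\mathbb EF\|_{p^*}.
$$

The supremum of the left side over $f$ is $\|F-\mathbb EF\|_{p^*}$. Absorbing the last term proves (5). ∎

### C.2 The single-time inequality

Put $D_t=F_t-F_{t-1}$. Given $\mathcal F_{t-1}$, draw an independent copy $\tilde u_t$ of $u_t$, and let $\tilde u$ be $u$ with $u_t$ replaced by $\tilde u_t$. Then

$$
2\|D_t\|_2^2=\mathbb E\bigl[(F_t(u)-F_t(\tilde u))^2\bigr].
$$

Condition on $(u_{\le t},\tilde u_t)$. Let $\mathbb E^{\circ}$ and $\widetilde{\mathbb E}$ integrate the future seeds under $\pi_\theta$ given $u_{\le t}$ and given $\tilde u_{\le t}$, respectively. The density of the second law with respect to the first is $R_T$ from Lemma 4, with $t_0=t+1$ and $\beta=0$. Therefore

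$$
F_t(u)-F_t(\tilde u)=\widetilde{\mathbb E}[F(u)-F(\tilde u)]-\sum_{s>t}\mathbb E^{\circ}[(R_s-R_{s-1})D_s].
$$

In the first term, $\tilde u$ has law $\pi_\theta$. The seed $u$ is obtained from it by redrawing time $t$ from a density bounded by $C$. This term therefore has $L^2$ norm at most $C\|F(u)-F(u^{(t)})\|_2$.

Apply conditional Cauchy–Schwarz and Lemma 4 to the sum. This gives

$$
\|D_t\|_2\le C\|F(u)-F(u^{(t)})\|_2+\frac C{\sqrt N}\sum_{s>t}\varrho_2^{\,s-t}\|D_s\|_2.
$$

Take $\ell^2$ norms in $t$ and use Young's convolution inequality. For $N\ge N_0$ the last term can be absorbed. Since $\sum_t\|D_t\|_2^2=\operatorname{Var}F$, this proves (6). ∎

## D Proof of Theorem 2

For a reversible kernel $\mathsf K$, let $\mathcal E_{\mathsf K}(F)=\langle F,F-\mathsf KF\rangle$. The spectral theorem gives

$$
I(f,\mathsf K)\operatorname{Var}_\pi(f)=2\sup_F\bigl\{2\operatorname{Cov}(f,F)-\mathcal E_{\mathsf K}(F)\bigr\}. \tag{16}
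$$

The supremum may be taken over $L^2$ or over bounded functions.

In this appendix, $\mathbb E$ refers to standard Gaussian seeds related by (4). Write $b(\theta,\theta')=\pi(\theta)q(\theta,\theta')$ and $M(\theta,\theta')=b(\theta,\theta')\wedge b(\theta',\theta)$. Then

$$
\mathcal E_{\mathsf P}(F)=\frac12\iint\mathbb E\Bigl[\bigl(b(\theta,\theta')W_\theta(u)\wedge b(\theta',\theta)W_{\theta'}(u')\bigr)\bigl(F(\theta,u)-F(\theta',u')\bigr)^2\Bigr]\mathrm d\theta\,\mathrm d\theta'. \tag{17}
$$

If $F$ depends only on $\theta$, then $\mathbb EW_\theta=1$ gives $\mathcal E_{\mathsf P}(F)\le\mathcal E_{\mathsf M}(F)$. By (16), this proves the lower bound.

For a general bounded $F$, put $H(\theta)=\pi_\theta(F(\theta,\cdot))$, so that $\operatorname{Cov}(f,F)=\operatorname{Cov}(f,H)$. Define

$$
e(\theta,\theta')^2=\mathbb E\Bigl[\bigl(W_\theta(u)\wedge W_{\theta'}(u')\bigr)\bigl(F(\theta,u)-F(\theta',u')\bigr)^2\Bigr].
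$$

Then

$$
\mathcal E_{\mathsf P}(F)\ge\frac12\iint Me^2,\qquad\mathcal E_{\mathsf M}(H)=\frac12\iint M\,\bigl(H(\theta)-H(\theta')\bigr)^2.
$$

By (16), it suffices to prove that, whenever $|\theta_0-\theta_1|\le r$,

$$
|H(\theta_0)-H(\theta_1)|\le\Bigl(1+C\sqrt{T\kappa/N}+C\sqrt{Tr^2/(N\kappa)}\Bigr)\,e(\theta_0,\theta_1). \tag{18}
$$

Abbreviate $F_j=F(\theta_j,\cdot)$, $W_j=W_{\theta_j}$, $\pi_j=\pi_{\theta_j}$ and $e=e(\theta_0,\theta_1)$.

**Removing the acceptance probability.** Let $u,u',u''$ be jointly Gaussian standard seeds with all three pairwise correlations equal to $1-\kappa$. Let $U$ be any of the six variables $W_j(u)$, $W_j(u')$, $W_j(u'')$. Put $\underline W=W_0(u)\wedge W_1(u')$. Proposition 1 gives $\mathbb E[U^3\underline W^{-2}]\le C$. By Hölder's inequality,

$$
\mathbb E\bigl[U\,|F_0(u)-F_1(u')|^{4/3}\bigr]\le e^{4/3}\,\mathbb E[U^3\underline W^{-2}]^{1/3}\le Ce^{4/3}. \tag{19}
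$$

The triple is exchangeable, so the same holds for every ordered pair of distinct seeds. Passing through $F_0(u'')$, we also get

$$
\mathbb E\bigl[U\,|F_1(u)-F_1(u')|^{4/3}\bigr]\le Ce^{4/3}. \tag{20}
$$

Let $G(u)=\mathbb E[F_1(u')\mid u]$. Differentiating the Gaussian kernel in (4) gives

$$
\nabla G(u)=\frac{1-\kappa}{\sqrt{1-(1-\kappa)^2}}\;\mathbb E\bigl[(F_1(u')-F_0(u))\,\xi\mid u\bigr].
$$

Test this against a unit vector, and apply Hölder's inequality and (19). This gives $\|\nabla G\|_{L^{4/3}(\pi_0)}\le C\kappa^{-1/2}e$. By (19) and (5),

$$
\|G-F_0\|_{L^{4/3}(\pi_0)}\le Ce,\qquad\|G-\pi_0(G)\|_{L^{4/3}(\pi_0)}\le C\kappa^{-1/2}e. \tag{21}
$$

**The decomposition.** Put $\phi=1-W_1/W_0$, which is centred under $\pi_0$. Then

$$
H(\theta_0)-H(\theta_1)=\mathbb E\bigl[W_0(u)(F_0(u)-F_1(u'))\bigr]+\pi_0(\phi G)+\mathbb E\bigl[W_1(u)(F_1(u')-F_1(u))\bigr]. \tag{22}
$$

By Cauchy–Schwarz, the first term is at most $e\,\mathbb E[W_0(u)^2/\underline W]^{1/2}$ in absolute value. With $R=W_1(u')/W_0(u)$, Proposition 1 gives

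$$
\mathbb E[W_0(u)^2/\underline W]\le1+\mathbb E\bigl[W_0(u)\,|R-1|/R\bigr]\le1+C\sqrt{T(\kappa+r^2)/N}.
$$

For the second term, Proposition 1 with identical seeds gives $\|\phi\|_{L^4(\pi_0)}\le C\sqrt{Tr^2/N}$. By (21), this term is at most $C\sqrt{Tr^2/(N\kappa)}\,e$ in absolute value.

By the symmetry of $(u,u')$, the third term equals

$$
\frac12\,\mathbb E\bigl[(W_1(u)-W_1(u'))(F_1(u')-F_1(u))\bigr].
$$

Hölder's inequality, (20) and Proposition 1 with $r=0$ bound it by $C\sqrt{T\kappa/N}\,e$. Adding the three estimates proves (18). ∎

## E Proof of Theorem 3

Constants now depend on $(K,a,\epsilon)$. Take $\Lambda=34/\epsilon$ and $N_0\ge1+a^2$.

**Lemma 5.** *For every $\theta$, if $\pi_\theta(\phi)=0$ and $\|\phi\|_{L^8(\pi_\theta)}\le1$, then $\|\mathsf S\phi\|_{L^4(\pi_\theta)}\le C/T$.*

*Proof.* Let $u\sim\pi_\theta$. In the ratio $W(u)/W(u^{(t)})$, the factors $k_s$ with $s<t$ cancel, and the factor at time $t$ is bounded. Lemma 4 with $\beta=0$ applies to the remaining factors. Thus

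$$
\mathbb E\bigl[(W(u)/W(u^{(t)}))^\Lambda\bigr]\le C. \tag{23}
$$

**Step 1: the ideal dynamics.** Let $(\mathsf H_s)$ be the semigroup in which each time $t$ proposes $u^{(t)}$ at rate one. The proposal is accepted with probability $\alpha_t=1\wedge W(u^{(t)})/W(u)$. The Dirichlet form is

$$
\mathcal D(F)=\frac12\sum_t\mathbb E\bigl[\alpha_t(F(u)-F(u^{(t)}))^2\bigr].
$$

By (23), the event $\alpha_t<T^{-\epsilon/2}$ has probability at most $CT^{-17}$. For $|F|\le1$, inequality (6) therefore gives

$$
\operatorname{Var}F\le CT^{\epsilon/2}\,\mathcal D(F)+CT^{-16}.
$$

Apply this to $\mathsf H_sF$, whose variance has derivative $-2\mathcal D(\mathsf H_sF)$. At $s=T^\epsilon$ we obtain

$$
\operatorname{Var}(\mathsf H_{T^\epsilon}F)\le\mathrm e^{-cT^{\epsilon/2}}+CT^{-16}\le CT^{-16}. \tag{24}
$$

**Step 2: the surrogate.** If $t\le B+1$, then $\tilde\ell_t=\ell_t$. Otherwise, condition on the seeds before $t_0=t-B$, and compare the true and restarted filters. Lemma 4 with $\beta=0$, together with (11) and Lemma 1(c), gives $\mathbb E|\ell_t-\tilde\ell_t|\le C\varrho_2^B$. Hence $\mathbb E|\Xi(u)|\le CT\varrho_2^B$.

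Under $\gamma$, the seeds $u$ and $u^{(t)}$ have the same law. By Cauchy–Schwarz and (23),

$$
\mathbb E\bigl[1\wedge|\Xi(u^{(t)})|\bigr]\le\mathbb E\bigl[W(u)/W(u^{(t)})\bigr]^{1/2}\,\mathbb E\bigl[1\wedge|\Xi(u)|\bigr]^{1/2}\le C(T\varrho_2^B)^{1/2}.
$$

The kernel $\mathsf H_{T^\epsilon}$ consists of Steps 1–2 of Algorithm 2 with $\ell$ in place of $\tilde\ell$. Couple the two procedures with the same times, proposals and acceptance uniforms. The ideal chain is stationary, and $x\mapsto1\wedge\mathrm e^x$ is $1$-Lipschitz. Each update therefore produces the first disagreement with probability at most $C(T\varrho_2^B)^{1/2}$. The same bound applies to a rejection in Step 3 when there has been no disagreement.

The outputs thus differ with probability at most $CT^{1+\epsilon}(T\varrho_2^B)^{1/2}\le CT^{-8}$. With (24), this gives

$$
\|\mathsf SF-\pi_\theta(F)\|_1\le CT^{-8}\qquad\text{for }|F|\le1. \tag{25}
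$$

**Step 3: truncation.** Split $\phi$ according to whether $|\phi|\le T$. The large part has $L^4$ norm at most $1/T$. For the bounded part $\phi_1$, inequality (25) gives

$$
\|\mathsf S\phi_1-\pi_\theta(\phi_1)\|_4\le CT\,(T^{-8})^{1/4}=C/T.\qquad∎
$$

We now prove the theorem. For bounded $F$, put $\bar F=\mathsf SF$ and

$$
\jmath(\theta)^2=\bigl\langle F(\theta,\cdot),(\mathrm{Id}-\mathsf S^2)F(\theta,\cdot)\bigr\rangle_{\pi_\theta}.
$$

Reversibility gives

$$
\mathcal E_{\mathsf{SPS}}(F)=\mathcal E_{\mathsf P}(\bar F)+\pi(\jmath^2). \tag{26}
$$

If $F$ depends only on $\theta$, then $\bar F=F$ and $\jmath=0$. The lower bound follows as in Appendix D.

For the upper bound, note that $F$ and $\bar F$ have the same conditional mean $H$. Apply Appendix D to $\bar F$, so that $e$ and $G$ now refer to $\bar F$. With $\kappa=1/T$ and $r=a/\sqrt T$, the first and third terms of (22) together contribute at most $(1+CN^{-1/2})e$.

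For the second term, Proposition 1 gives $\|\phi\|_4\le CN^{-1/2}$ and $\|\phi\|_8\le C$. In $L^2(\pi_0)$, write

$$
\langle\phi,G\rangle=\langle\mathsf S^2\phi,G\rangle+\langle(\mathrm{Id}-\mathsf S^2)\phi,G-\bar F_0\rangle+\langle(\mathrm{Id}-\mathsf S^2)\mathsf S\phi,F_0\rangle.
$$

We bound the three terms in absolute value.

- The function $\mathsf S^2\phi$ is centred. Lemma 5 and (21) bound the first term by $CT^{-1}\sqrt T\,e\le CN^{-1/2}e$.
- Hölder's inequality and (21) bound the second by $CN^{-1/2}e$.
- We have $0\preceq\mathrm{Id}-\mathsf S^2\preceq\mathrm{Id}$. Cauchy–Schwarz for this form bounds the third by $\|\phi\|_2\,\jmath(\theta_0)$.

Consequently,

$$
|H(\theta_0)-H(\theta_1)|\le(1+CN^{-1/2})\,e+CN^{-1/2}\,\jmath(\theta_0).
$$

Square this using Cauchy–Schwarz, and integrate against $M/2$. Since $\int M(\theta_0,\theta_1)\,\mathrm d\theta_1\le\pi(\theta_0)$, identity (26) gives

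$$
\mathcal E_{\mathsf M}(H)\le(1+CN^{-1/2})\,\mathcal E_{\mathsf{SPS}}(F).
$$

Formula (16) finishes the proof. ∎

## F Proof of Proposition 2

In model (8), $W_\theta=\prod_tk_t$ with independent factors

$$
k_t=\frac1{Nc_0}\sum_i\bigl(2+\cos u_t^i+\theta\sin u_t^i\bigr),\qquad c_0=2+\mathrm e^{-1/2}.
$$

These factors are bounded above and below by universal positive constants. Also $\operatorname{Var}_\pi(\theta)\ge c/T$ and $\pi(\theta^4)\le C/T^2$.

Take $F(u)=(NT)^{-1/2}\sum_{t,i}u_t^i$. Since $\mathbb E[\xi\sin\xi]=\mathrm e^{-1/2}$ for a standard Gaussian $\xi$,

$$
\pi_\theta(F)=c_0^{-1}\mathrm e^{-1/2}\,\theta\sqrt{T/N}.
$$

Therefore $\operatorname{Cov}(f,F)^2/\operatorname{Var}_\pi(f)\ge c/N$. Optimising (16) over multiples of $F$, we see that it remains to prove $\mathcal E_{\mathsf P}(F)\le CN/T$.

Fix $\theta,\theta'$, and consider Gaussian seeds related by (4). Even and odd functions of the pair of seeds are orthogonal. So, with $\xi,\xi'$ denoting one pair of coordinates,

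$$
\mathbb E(k_t-k_t')^2\ge\frac{\mathbb E(\cos\xi-\cos\xi')^2}{Nc_0^2}\ge\frac{c\kappa}N.
$$

It follows that

$$
\chi:=\mathbb E\sqrt{k_tk_t'}=1-\tfrac12\,\mathbb E\bigl(\sqrt{k_t}-\sqrt{k_t'}\bigr)^2\le\mathrm e^{-c\kappa/N}.
$$

Tilt each time step by $\sqrt{k_tk_t'}/\chi$. The variables $\zeta_t=N^{-1/2}\sum_i(u_t^i-u_t'^i)$ remain i.i.d., with second moment at most $C\kappa$. Their tilted mean vanishes at $\theta=\theta'=0$, by the symmetry $(u,u')\mapsto(-u,-u')$. The function $\sqrt{k_tk_t'}$ is uniformly Lipschitz in $(\theta,\theta')$. Hence the tilted mean is at most $C\sqrt\kappa\,(|\theta|+|\theta'|)$ in absolute value.

Since $F(u)-F(u')=T^{-1/2}\sum_t\zeta_t$, we obtain

$$
\mathbb E\Bigl[\sqrt{W_\theta(u)W_{\theta'}(u')}\,(F(u)-F(u'))^2\Bigr]\le C\kappa\,\mathrm e^{-cT\kappa/N}\,(1+T\theta^2+T\theta'^2).
$$

In (17), bound the minimum by the geometric mean. Cauchy–Schwarz gives

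$$
\iint\sqrt{b(\theta,\theta')\,b(\theta',\theta)}\;(1+T\theta^2+T\theta'^2)\,\mathrm d\theta\,\mathrm d\theta'\le1+2T\,\pi(\theta^4)^{1/2}\le C.
$$

Thus $\mathcal E_{\mathsf P}(F)\le C\kappa\,\mathrm e^{-cT\kappa/N}\le CN/T$. ∎
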